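\documentclass[nonacm, screen]{acmart}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\lo}{\lambda_{\mathrm{low}}}
\newcommand{\hi}{\lambda_{\mathrm{high}}}
\newcommand{\avg}[1]{\bigl\langle #1\bigr\rangle}

\begin{document}
\title{Balanced allocation: a short proof of fast recovery from bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ queues that start empty, are overloaded by a burst of jobs, and then return to a stable load. Diwan, Raghavan and Upfal bounded the expected number of steps, or \emph{jumps}, that the queues need to recover beyond the optimal recovery period. Their proof rests on two theorems about balls and bins with deletions. We give a short, self-contained proof. For fixed Poisson arrival rates and a fixed exponential service rate, we obtain the following bounds:
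\begin{enumerate}
\item \textbf{Random allocation}: $\Omega(n\sqrt m)$ extra jumps, when $n$ and the backlog per queue $m$ are large.
\item \textbf{Two choices, a given queue}: $O(n)$ extra jumps, which improves on $O(n\log\log n)$.
\item \textbf{Two choices, the whole system}: $O(n\log n)$ extra jumps.
\end{enumerate}
The burst may be arbitrarily long. The main tool is an exponential potential over pairs of queues. Its drift is negative because among any three queues, one lies between the other two.
\end{abstract}
\maketitle

\section{Introduction}
A service that receives more jobs than it can process builds a backlog. When the overload ends, even a perfect scheduler needs time to clear it. Diwan, Raghavan and Upfal~\cite{DRU} asked how much longer two simple schedulers need. \emph{Random} sends each job to a random queue, and \emph{$2$-way balanced allocation} sends it to the shorter of two random queues.

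Their answer is Theorem~1 of~\cite{DRU}. Suppose that a burst of $O(n^4)$ jumps leaves about $m$ jobs per queue, and that the service rate afterwards exceeds the arrival rate by $\delta$. Under Random, the expected number of extra jumps is $\Omega(n\sqrt m)/\delta$. Under $2$-way balanced allocation it is $O(n\log\log n)/\delta$ for a given queue and $O(n\log n)/\delta$ for the system. The upper bounds combine a coupling of colored jobs with two theorems of Berenbrink, Friedetzky, Kling and Nagel~\cite{BFKN}, which must be adapted from a model with a different deletion rule. One of them shows that the longest queue is within $\log\log n$ of the average when the burst ends.

We show that this estimate is not needed. We look at the system later, at the moment when the service offered catches up with the arrivals, and prove that a typical queue then has constant depth. The whole argument consists of drift calculations, with no layered induction and no imported result on balanced allocation. It also removes the $\log\log n$ factor and the limit on the length of the burst. The separate results of~\cite{DRU} on priorities and noise are not treated here.

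Section~\ref{sec:framework} sets up the model and states the theorem, and Section~\ref{sec:random} proves the lower bound. The upper bounds take three steps.

\paragraph{\bf Keeping the queues level:} Section~\ref{sec:level} shows that two choices pull the depths together, whether the total load is rising or falling.

\paragraph{\bf Incorporating the burst:} Level queues are rarely empty while the backlog is large. Section~\ref{sec:burst} deduces that each server wastes $O(1)$ service in expectation up to the end of the optimal recovery period.

\paragraph{\bf Returning to the steady state:} Section~\ref{sec:return} shows that the effect of each remaining job dies out exponentially fast.

Section~\ref{sec:all} combines these steps, and Section~\ref{sec:related} identifies the ideas that come from earlier work.

\section{Framework}
\label{sec:framework}

\subsection{The core model}
We use the model of~\cite{DRU} with time sped up by a factor of $n$. Fix constants $0<\lo<\mu<\hi$ and put $\delta=\mu-\lo$. Each of the $n\ge2$ queues has a Poisson clock of rate $\mu$, and a \emph{tick} of this clock removes a job if the queue is nonempty. Jobs arrive in a Poisson process of rate $n\lambda$, where $\lambda=\hi$ during the burst $(0,T]$ and $\lambda=\lo$ afterwards. Each arrival probes two independent uniformly random queues. Random uses the first probe. Balanced allocation uses the shorter one, and the first in case of a tie.

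Let $X(t)$ be the vector of queue depths, with $X(0)=0$. The burst creates a backlog per queue of
\[ m=(\hi-\mu)T. \]

\subsection{Measuring recovery}
Define
\[
S(t)=\frac{\#\{\text{arrivals in }(0,t]\}-\#\{\text{ticks in }(0,t]\}}{n},
\qquad
\sigma=\inf\{t\ge T: S(t)\le0\}.
\]
Under every scheduler the average depth is at least $S(t)$, with equality if no tick has been wasted on an empty queue. So $[T,\sigma]$ is the \emph{optimal recovery period}. Its expected length is $m/\delta+O(1/n)$. Section~\ref{sec:fixed} verifies this and restates the bounds with the fixed period $m/\delta$ used in~\cite{DRU}.

As in the proof in~\cite{DRU}, we measure convergence by coupling $X$ with a steady state system. Let $Y$ use the same scheduler and be in the steady state for rate $\lo$. It runs independently of $X$ until time $T$, and then shares all arrivals, probes and ticks with $X$. Queue $i$ and the whole system recover at the times
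\[
\tau_i=\inf\{t\ge T: X_i(u)=Y_i(u)\text{ for all }u\ge t\},
\qquad \tau=\max_i\tau_i .
\]
Thus a queue has recovered only when it agrees with its steady state copy forever.

\begin{theorem}\label{thm:main}
Fix $0<\lo<\mu<\hi$. The following hold for every $T>0$ and every queue $i$, with constants that depend only on the three rates.
\begin{enumerate}
\item Under Random, $\E(\tau_i-\sigma)^+\ge 10^{-3}\sqrt m/\delta$ for all sufficiently large $n$ and $m$.
\item Under $2$-way balanced allocation, $\E(\tau_i-\sigma)^+=O(1)$.
\item Under $2$-way balanced allocation, $\E(\tau-\sigma)^+=O(\log n)$.
\end{enumerate}
\end{theorem}

In~\cite{DRU}, where $\mu<1$, arrivals and ticks are padded with dummy events to form the jumps. After $\sigma$ these form a Poisson process of rate $2n$ in our time scale. The number of jumps in $(\sigma,\sigma+u]$ lies between $nu-D$ and $3nu+D$ for all $u$ at once, where $D$ is the larger of the maxima of two random walks with negative drift, and $\E D=O(1)$. So the three bounds become $\Omega(n\sqrt m)/\delta$, $O(n)$ and $O(n\log n)$ jumps, which gives Theorem~1 of~\cite{DRU}.

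The constant in part~(3) has to depend on the rates, even after the factor $1/\delta$ is taken out. The Appendix proves this, and also shows that $1/\delta$ accounts for all growth of the leading term as $\lo$ approaches $\mu$. The proof of Theorem~\ref{thm:main} does not use the Appendix.

\subsection{Notation}
The letters $c,C$ denote positive constants, independent of $n$ and $T$, that may change from line to line. Angle brackets denote the average over independent uniform indices $i,j,k\in\{1,\dots,n\}$. For a state $x$, let $\bar x=\avg{x_i}$, and let $s_h=s_h(x)$ be the fraction of queues with at least $h$ jobs.

The \emph{drift} $\A f$ of a function of the state is the sum, over all events, of the rate of the event times the change it makes in $f$. Dynkin's formula says that $\E f(\zeta)-\E f(0)=\E\int_0^\zeta\A f\,dt$ for bounded stopping times $\zeta$. It applies throughout, because events occur at a bounded rate and each changes our functions by a bounded factor or a bounded amount. In particular, if $f\ge0$ and $\A f\le C-cf$, then $\E f(t)\le e^{-ct}f(0)+C/c$ from any fixed state. By Fatou's lemma, $\E f\le C/c$ in the steady state.

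\section{Baseline: Random allocation}
\label{sec:random}
As in~\cite{DRU}, the lower bound comes from the normal fluctuations of a single queue.

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Put $t_\ell=T+(m+\ell\sqrt m)/\delta$ for $\ell=0,1,2$. Let $U(t)$ be the number of arrivals to queue $i$ minus the number of its ticks, so that $X_i\ge U$. The variable $U(t_\ell)$ is a difference of independent Poisson variables. It has mean $-\ell\sqrt m$ and variance between $m$ and $Cm$. Moreover, $S$ is the average of $n$ independent copies of $U$. Hence:
\begin{itemize}
\item $\Pr[X_i(t_2)\ge\sqrt m]\ge0.0013$ for large $m$, by the central limit theorem, since it suffices that $U(t_2)$ exceed its mean by three standard deviations;
\item $\Pr[Y_i(t_2)\ge\sqrt m]=O(1/\sqrt m)$, since $Y_i$ is a stationary $M/M/1$ queue with mean $\lo/\delta$;
\item $\Pr[\sigma>t_1]\le\Pr[S(t_1)>0]=O(1/n)$, by Chebyshev's inequality.
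\end{itemize}
For large $n$ and $m$ we therefore have $X_i(t_2)\ne Y_i(t_2)$ and $\sigma\le t_1$ with probability at least $10^{-3}$. In that event $\tau_i-\sigma\ge t_2-t_1=\sqrt m/\delta$.
\end{proof}

The proof uses only the distribution of $Y_i(t_2)$, so the bound holds for every coupling of $X$ with a steady state system.

\section{Keeping the queues level}
\label{sec:level}
We use two potentials with a constant base $a=1+\varepsilon>1$. The first measures how deep the queues are, and the second how uneven they are:
\[
V(x)=\avg{a^{x_i}},\qquad \Psi(x)=\avg{a^{|x_i-x_j|}}.
\]

\begin{lemma}\label{lem:drift}
\begin{enumerate}
\item If $a<\mu/\lo$, then $\A V\le C-cV$ at rate $\lo$, under either scheduler.
\item If $\varepsilon\le\lo/(9\mu)$, then $\A\Psi\le C-c\Psi$ at both arrival rates, under $2$-way balanced allocation.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) A job joins a queue no longer than its first probe, and the empty queues contribute at most $1$ to $V$. So $\A V\le\varepsilon\lo V-(\varepsilon\mu/a)(V-1)$.

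(2) Queue $i$ receives jobs at rate $r_i=\lambda(s_{x_i}+s_{x_i+1})\le2\lambda$. Let $b_{ij}$ be the fraction of queues whose depth lies between $x_i$ and $x_j$, endpoints included. Suppose that the gap $g=x_i-x_j$ is positive. Then $s_{x_j+1}\ge s_{x_i}$, and so
\[ r_j-r_i\ge\lambda(s_{x_j}-s_{x_i+1})=\lambda b_{ij}. \]
The gap grows at rate at most $r_i+\mu$. It shrinks at rate $r_j+\mu$, since queue $i$ is nonempty. Using $1/a\ge1-\varepsilon$, we get
\begin{equation}\label{eq:pair}
\A a^{|g|}\le\varepsilon a^{|g|}\Bigl(r_i+\mu-\frac{r_j+\mu}{a}\Bigr)
\le\varepsilon a^{|g|}\bigl(\varepsilon(2\lambda+\mu)-\lambda b_{ij}\bigr).
\end{equation}
The final bound also holds for $g<0$, by symmetry, and it holds up to an additive constant for $g=0$.

Among any three depths, one lies between the other two, and those two have the largest gap. So the three choices of a middle index give, by symmetry,
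\begin{equation}\label{eq:three}
\Psi\le\avg{a^{\max(x_i,x_j,x_k)-\min(x_i,x_j,x_k)}}
\le3\avg{a^{|x_i-x_j|}\,\mathbf 1\{x_k\text{ lies between }x_i\text{ and }x_j\}}
=3\avg{a^{|x_i-x_j|}b_{ij}}.
\end{equation}
Averaging \eqref{eq:pair} over $i$ and $j$ now gives
$\A\Psi\le C-\varepsilon\bigl(\lambda/3-\varepsilon(2\lambda+\mu)\bigr)\Psi$.
The coefficient in parentheses is positive, because $2\varepsilon\lambda<2\lambda/9$ and $\varepsilon\mu\le\lambda/9$.
\end{proof}

Part~(1) and Foster's criterion also confirm that the steady state exists. From now on we fix a base $a$ that satisfies both conditions. The scheduler is $2$-way balanced allocation unless we say otherwise.

\paragraph{Significance:} Part~(2) never refers to the average depth and does not need $\lambda<\mu$. Empty queues only help. One inequality therefore covers both the burst and the draining that follows it.

\section{Incorporating the burst}
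\label{sec:burst}
We need to bound the potentials at the random time $\sigma$, and to bound the service wasted before then. Discounting by the backlog does both.

\begin{lemma}\label{lem:discount}
Let $\Phi\ge0$ be a function of $(X,Y)$ that at most doubles at each event, with $\E\Phi(0)=O(1)$ and $\A\Phi\le C-c\Phi$. Under either scheduler, for every sufficiently small constant $\eta>0$,
\[ \E\Phi(\sigma)+\E\int_0^\sigma\Phi\,e^{-\eta S}\,dt=O(1). \]
\end{lemma}

\begin{proof}
The function $G=e^{-\eta S}$ satisfies $\A G=\kappa G$, where
\[ \kappa=n(e^{\eta/n}-1)(\mu-\lambda e^{-\eta/n}). \]
Take $\eta\le1$ with $\hi e^{-\eta}>\mu$. During the burst $\kappa\le-\eta(\hi e^{-\eta}-\mu)$, and $G$ starts at $1$ and stays positive. On $(T,\sigma]$ we have $\kappa\ge\eta\delta$ and $0<G\le1$, because $S$ moves in steps of $1/n$ and cannot skip $0$. Dynkin's formula on these two intervals gives $\E\int_0^\sigma G\,dt=O(1)$.

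Only the ticks of $X$ increase $G$. They occur at total rate $n\mu$, and each increases $G$ by at most $2\eta G/n$. So for small $\eta$,
\[ \A(\Phi G)\le G\,(\A\Phi+4\eta\mu\Phi)\le CG-\tfrac c2\,\Phi G. \]
Apply Dynkin's formula at $\min(\sigma,t)$ and let $t\to\infty$. By Fatou's lemma,
\[
\E[\Phi(\sigma)G(\sigma)]+\frac c2\,\E\int_0^\sigma\Phi G\,dt
\le\E\Phi(0)+C\,\E\int_0^\sigma G\,dt=O(1).
\]
Since $G(\sigma)\ge1$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:short}
The quantity $M=V(X(\sigma))+V(Y(\sigma))$ satisfies $\E\ln M=O(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:drift}, we may apply Lemma~\ref{lem:discount} to $\Phi=\Psi(X)+V(Y)$, with $\eta\le\ln a$. Let $p$ be the fraction of empty queues in $X$. Keeping only the pairs with $X_j=0$ and using Jensen's inequality, we have
\[ \Psi(X)\ge p\,V(X)\ge p\,a^{\bar X}\ge p\,e^{\eta S}. \]
The difference $\bar X-S$ counts wasted ticks per queue, so its drift is $\mu p$. As $S(\sigma)\le0$,
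\[
\E\bar X(\sigma)\le\mu\,\E\int_0^\sigma p\,dt\le\mu\,\E\int_0^\sigma\Phi\,e^{-\eta S}\,dt=O(1).
\]
Jensen's inequality also gives $\Psi(x)\ge\avg{a^{x_i-x_j}}\ge V(x)a^{-\bar x}$. Hence $M\le a^{\bar X(\sigma)}\Phi(\sigma)$, and
$\E\ln M\le\E\bar X(\sigma)\ln a+\E\Phi(\sigma)=O(1)$.
\end{proof}

\paragraph{Significance:} The length of the burst has now dropped out. What remains is a stable system started from a state whose queues are mostly short.

\section{Returning to the steady state}
\label{sec:return}
Following Luczak and McDiarmid~\cite{LM}, we compare systems that differ by one job and track the height of that job.

\begin{lemma}\label{lem:contract}
Let $X$ and $Y$ start from any states $x$ and $y$, run at rate $\lo$, and share all events. Then for all $t\ge0$,
\[ \E\avg{|X_i(t)-Y_i(t)|}\le C\,(V(x)+V(y))^2e^{-ct}. \]
\end{lemma}

\begin{proof}
Suppose first that $x$ is $y$ with one extra job in queue $k$, and call $H=x_k$ the \emph{height} of that job. A tick of queue $k$ lowers $H$ by one. When $H$ reaches $0$ the systems agree, and they agree from then on. An arrival joins the same queue in both systems, unless it joins $k$ in $Y$ and the other probe $j$ in $X$. In that case $H-1\le x_j\le H$ before the arrival, and afterwards the extra job is in queue $j$ at height $x_j+1$.

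So the systems differ by exactly one job until $H=0$. An arrival leaves $H$ unchanged or raises it by one. It raises $H$ only if one probe is the queue with the extra job and the other has depth at least $H$ in $X$. Thus
\begin{equation}\label{eq:rates}
H\text{ falls at rate }\mu\text{ and rises at rate at most }2\lo\,s_H(X).
\end{equation}
We have $s_H(X)\le V(X)a^{-H}$ and $s_H(X)\le1$. While $H\ge1$, these two bounds give
\[
\A a^H\le2\varepsilon\lo V(X)-(\varepsilon\mu/a)\,a^H,
\qquad
\A(1-2^{-H})\le-\delta\,2^{-H}.
\]

By the first inequality and Lemma~\ref{lem:drift}(1), for a large constant $K$ the function $Q=a^H+KV(X)$ satisfies $\A Q\le C'-2c'Q$, with constants $c',C'>0$. Since $C'-c'a^h$ is positive for only finitely many $h\ge1$, there is a constant $K'>0$ such that $C'-c'a^h\le K'\delta\,2^{-h}$ for all $h\ge1$. Then $R=Q+K'(1-2^{-H})$ satisfies
\[ \A R\le-c'Q\le-\frac{c'}{1+K'}\,R. \]
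So $e^{ct}R$, stopped when $H=0$, is a supermartingale. Since $R\ge1$,
\[ \Pr[X(t)\ne Y(t)]\le R(0)e^{-ct}\le C\bigl(a^{x_k}+V(x)\bigr)e^{-ct}. \]

For general $x$, remove its jobs one at a time, and start a system from each state in this chain, all with the same events. Removing a job does not increase $V$. By the triangle inequality, the expected $\ell_1$ distance at time $t$ between the systems started from $x$ and from $0$ is at most
\[
Ce^{-ct}\sum_{k=1}^n\sum_{h=1}^{x_k}\bigl(a^h+V(x)\bigr)\le Cn\,V(x)^2e^{-ct}.
\]
Add the same bound for $y$ and divide by $n$.
\end{proof}

\section{Putting it all together}
\label{sec:all}

\subsection{The upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and (3)]
Write $\Pr_\sigma$ for probability conditioned on the history up to $\sigma$. If $\tau_i>\sigma+t$, there is a first time from $\sigma+t$ on at which $X_i\ne Y_i$. This disagreement lasts at least until queue $i$ is probed or ticks, which happens at rate at most $3\mu$. By the strong Markov property,
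\[
\Pr\nolimits_\sigma[\tau_i>\sigma+t]\le3\mu\int_t^\infty\Pr\nolimits_\sigma[X_i(\sigma+u)\ne Y_i(\sigma+u)]\,du.
\]
Average over $i$ and apply Lemma~\ref{lem:contract} from time $\sigma$. Together with a union bound, this gives
\begin{equation}\label{eq:tail}
\avg{\Pr\nolimits_\sigma[\tau_i>\sigma+t]}\le CM^2e^{-ct},
\qquad
\Pr\nolimits_\sigma[\tau>\sigma+t]\le CnM^2e^{-ct}.
\end{equation}
For $z\ge1$ we have $\int_0^\infty\min(1,ze^{-ct})\,dt=(1+\ln z)/c$. Integrate over $t$ and take expectations. Since the queues are symmetric,
\[
\E(\tau_i-\sigma)^+\le C(1+\E\ln M),
\qquad
\E(\tau-\sigma)^+\le C(\ln n+\E\ln M).
\]
Lemma~\ref{lem:short} completes the proof.
\end{proof}

\subsection{Measuring from a fixed time}
\label{sec:fixed}
One may prefer to subtract the fixed time $t_0=T+m/\delta$ from the expected recovery time. Wald's identity gives $\E\sigma=T+\E S(T)^+/\delta$. Also $\E S(T)=m$ and $S(T)^-\le(S(T)-m)^2/(4m)$, so $t_0\le\E\sigma\le t_0+O(1/n)$. Under $2$-way balanced allocation we conclude that
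\[ \E\tau_i-t_0\le C,\qquad \E\tau-t_0\le C\log n. \]

Under Random, with $n$ and $m$ large, Section~\ref{sec:random} shows that $\tau_i\ge t_0+2\sqrt m/\delta$ with probability at least $10^{-3}$. Moreover, if $\tau\le t<\sigma$, then $V(Y)=V(X)\ge e^{\eta S}$ at time $t$. Lemma~\ref{lem:discount} with $\Phi=V(Y)$ therefore gives $\E(\sigma-\tau)^+=O(1)$, and so
\[ \E\tau-t_0\ge\E(\tau-\sigma)^+-O(1)=\Omega(\sqrt m)/\delta. \]

\section{Related work}
\label{sec:related}

\subsection{Balanced allocation and heavy loads}
Azar, Broder, Karlin and Upfal~\cite{ABKU} proved the $\log\log n$ bound for $n$ balls in $n$ bins. Berenbrink, Czumaj, Steger and V\"ocking~\cite{BCSV} extended it to any number of balls. Talwar and Wieder~\cite{TW} gave a simpler proof, with weaker tail bounds, by combining layered induction with the exponential potential of Peres, Talwar and Wieder~\cite{PTW}. Berenbrink et al.~\cite{BFKN} treat random deletions.

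The idea of a two-sided exponential potential comes from~\cite{PTW}. That potential is centered at the average load, and its drift is bounded by a case analysis on the quartiles. Our $\Psi$ is a pairwise variant, for which \eqref{eq:three} replaces the case analysis. We do not know of an earlier use of this step.

\subsection{Convergence to the steady state}
The steady state of the queueing model was described by Vvedenskaya, Dobrushin and Karpelevich~\cite{VDK} and by Mitzenmacher~\cite{M}. Luczak and McDiarmid~\cite{LM} proved that it is reached in time $O(\log n)$ from states with $O(n)$ jobs and maximum depth $O(\log n)$.

Lemma~\ref{lem:contract} is a variant of their Lemmas~2.6 and~2.7. The height of the extra job and the chain through the empty state are theirs, and are an instance of path coupling~\cite{BD}. We replace their random walk estimates by one supermartingale, which also avoids their additive error term. Adding a Lyapunov function to a bounded function that contracts on a small set is a familiar device from proofs of Harris' theorem~\cite{HM}.

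\subsection{Burst recovery}
The problem, the theorem and the comparison with a steady state copy are due to Diwan, Raghavan and Upfal~\cite{DRU}, as is the idea behind the lower bound. They also use the standard potential $V$ in their analysis of priorities. Theirs is the only earlier proof of the theorem that we know.

\section{Conclusions}
Fast recovery under $2$-way balanced allocation does not depend on the doubly exponential decay of queue depths. For fixed rates, an exponential moment of the gap between two random queues is enough. It shows that servers waste $O(1)$ service each, in expectation, while the backlog drains. A given queue then recovers in $O(n)$ expected extra jumps and the system in $O(n\log n)$, however long the burst was.

\appendix
\section{Appendix: dependence on the rates}
This supplement examines the constant in Theorem~\ref{thm:main}(3). Put $\rho=\lo/\mu$. We use one classical fact: for fixed $\rho<1$ and fixed $k$, in the steady state of $2$-way balanced allocation, $s_k\to\rho^{2^k-1}$ in probability as $n\to\infty$ (\cite{VDK,G}; see also \cite[Section~1]{LM}). Below, ``with high probability'' means with probability $1-o(1)$ as $n\to\infty$ with the rates fixed.

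\begin{proposition}
Consider $2$-way balanced allocation.
\begin{enumerate}
\item There is an absolute constant $C_0$ such that, for any fixed rates, all sufficiently large $n$ and all $T$, we have $\E(\tau-\sigma)^+\le(C_0/\rho)\ln n/\delta$.
\item For every $A\ge100$ there are rates and a burst length $T=O(\log n)$ for which $\E(\tau-\sigma)^+\ge(A-o(1))\ln n/\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Put $L=20\ln n/\rho$ and $t=960L/\delta$. By \eqref{eq:tail} and Lemma~\ref{lem:short}, $\E(\tau-\sigma-c^{-1}\ln n)^+=O(1)$. Hence
\[ \E(\tau-\sigma)^+\le t+c^{-1}\ln n\cdot\Pr[\tau>\sigma+t]+O(1), \]
and it suffices to show that $\tau\le\sigma+t$ with high probability.

\emph{Initial depths.} Apply Lemma~\ref{lem:discount} to $\Psi(X)+\Psi(Y)$ with the base $1+\rho/9\ge e^{\rho/10}$. With this base, Jensen's inequality gives $\max_i x_i\le\bar x+(10/\rho)\ln(n\Psi(x))$. By Lemma~\ref{lem:short}, $\bar X(\sigma)$ and $\bar Y(\sigma)$ have bounded expectations. So with high probability all depths at time $\sigma$ are at most $L$. From here on we count time from $\sigma$.

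\emph{Bad times.} Let $k$ be the least positive integer with $\rho^{2^k-1}<1/4$. Then $2^k\le5\mu/\delta$. Start a system $Z$ from the coordinatewise maximum of $X$ and $Y$, and a system $Y'$ from an independent steady state sample, both driven by the shared events. Adding a job to the initial state never lowers a later depth, by the proof of Lemma~\ref{lem:contract}. So $Z$ dominates every system in the two chains of that proof.

Call a time \emph{bad} if $s_k(Z)>1/4$, and let $B(u)$ be the amount of bad time in $[0,u]$. By Lemmas~\ref{lem:short} and~\ref{lem:contract}, $\int_0^\infty|s_k(Z)-s_k(Y')|\,du$ is bounded in probability. By the classical fact, $\E\int_0^t|s_k(Y')-\rho^{2^k-1}|\,du=o(t)$. Hence $B(t)/t\to0$ in probability.

\emph{One extra job.} Let $H$ be the height for a pair of neighbors in either chain. Put
\[ \phi(h)=(3/2)^{|h-k|},\qquad w(h)=1-2^{-h}+2^{-k-1}\phi(h). \]
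The function $w$ is increasing on $h\ge0$. For $h\ge1$ it satisfies $1/2\le w(h)\le\min(2\phi(h),2e^h)$ and $w(h+1)\le\frac32w(h)$.

By \eqref{eq:rates}, at times that are not bad, $H$ rises at rate at most $2\mu$ if $H<k$ and at most $\mu/2$ if $H\ge k$. Substituting these rates gives $\A w(H)\le-\gamma\mu2^{-k-1}\phi(H)$, where $\gamma=1/6$, $3/4$ and $1/12$ for $1\le H<k$, $H=k$ and $H>k$ respectively. In each case $\A w(H)\le-\delta w(H)/240$. At bad times $\A w(H)\le\mu w(H)$. So
\[ w(H(u))\exp\bigl(\delta u/240-2\mu B(u)\bigr), \]
stopped when $H=0$, is a supermartingale. If $H(0)\le L$, it follows that
\[ \Pr\nolimits_\sigma\bigl[H(t)>0\text{ and }B(t)\le\delta t/(960\mu)\bigr]\le4e^{L-\delta t/480}=4e^{-L}. \]
There are at most $2nL$ pairs, and $8nLe^{-L}\to0$. So with high probability all pairs agree by time $t$, and then $X=Y$.

(2) Take $\rho=A^{-3}$ and $m=A^3\ln n$. By Chebyshev's inequality, with high probability $\bar X(T)\ge S(T)\ge m-1$ and $\sigma\le t_0+1$. Lemma~\ref{lem:drift} gives $\E\Psi(X(T))=O(1)$, and $\Psi(x)\ge\avg{a^{\bar x-x_j}}$. So with high probability at least half of the queues have depth at least $m-\ln n$ at time $T$.

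Up to time $t'=t_0+A\ln n/\delta$, these queues receive independent Poisson numbers of further ticks, each with mean at most $(A^3+A+2)\ln n$. By Stirling's formula, each number is at most $m-2\ln n$ with probability at least
\[ n^{-(A+4)^2/(2A^3-4)-o(1)}\ge n^{-1/2}. \]
Thus with high probability some queue of $X$ has at least $\ln n$ jobs at time $t'$. Lemma~\ref{lem:drift}(1) with base $3$ shows that $Y(t')$ has such a queue with probability $O(n3^{-\ln n})=o(1)$. Therefore $\tau-\sigma\ge A\ln n/\delta-1$ with high probability.
\end{proof}

\end{document}
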